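\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Limits of Multi-Format Scheduling for the\\ Age of System Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much a sensor can gain by switching between message formats when a remote controller stabilizes a binary Markov source. We use the model of Kriouile, Assaad, and Soleymani, in which the cost is the average age of system instability plus energy, and the probabilities $r_0$ and $r_1$ of remaining stable and unstable satisfy $r_0+r_1\ge1$. We replace its two formats by an arbitrary finite menu. We prove that no menu and no causal policy can beat the best single format by more than the factor $(1+\sqrt{1+4r_1})^2/4$, which at $r_1=1$ is the square of the golden ratio. For every $r_1$, two formats approach this factor when the channel is reliable and instability is rare. If the sensor must stay silent while the source is stable, the exact worst-case factor is $1.6617\ldots$ instead. Finally, the worst-case relative loss from keeping only the best $K$ formats is of exact order $K^{-2}$.
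\end{abstract}

\section{Introduction}
Sensors in cyber-physical systems can usually describe a measurement at several levels of detail. A richer description helps the controller but drains the battery faster. Kriouile, Assaad, and Soleymani~\cite{kas} studied this trade-off through the Age of System Instability (AoSI), the time since the source was last stable. For a sensor with one compressed and one uncompressed format, they proved that two AoSI thresholds describe an optimal policy. Their result fixes the shape of the policy, but it does not say how much the second format is worth, or how much more a finer menu could bring. A designer who must decide how many encoders to place on a device needs these quantities.

In this model, messages serve two purposes, which may call for different formats:
\begin{enumerate}
\item \textbf{Prevention}: A message sent in the stable mode lowers the chance that instability begins. Its energy is paid in every stable slot, which favors a cheap format.
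\item \textbf{Recovery}: A message sent in the unstable mode shortens the instability. Its benefit grows with AoSI, which eventually favors a rich format.
\end{enumerate}

We find the largest gain that these effects can produce. Let $r_0$ and $r_1$ be the probabilities that the uncontrolled source remains stable and unstable, with $r_0+r_1\ge1$ as in~\cite{kas}. Let $J$ be the optimal cost with a finite menu, and $J_K$ the optimal cost with its best $K$ formats. Our main result is the lower bound
\begin{equation}\label{eq:gamma}
J\ge \frac{J_1}{\gamma(r_1)},\qquad
\gamma(r_1)=\Big(\frac{1+\sqrt{1+4r_1}}{2}\Big)^{2}.
\end{equation}
For each $r_1$, the two-format policy of~\cite{kas} approaches equality on suitable instances. Larger menus therefore cannot increase the largest possible gain. We also find the exact worst-case gain without prevention, which is $1.6617\ldots$, and we show that the worst case of $J_K/J-1$ is of order $K^{-2}$. For $K=2$, we place the worst case of $J_2/J$ between $1.246$ and $1.662$, but we do not determine it exactly.

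\subsection{Related Work}
AoSI descends from the age of incorrect information (AoII)~\cite{aoii} and its content-aware variants~\cite{luo}. Several works on age metrics let the sender choose how to transmit. Threshold policies are derived for two channels in~\cite{pan} and for two rates in~\cite{yao}, and a water-filling rule for $K$ channels in~\cite{lee}. Single-threshold and multi-threshold AoII policies are compared numerically in~\cite{cosandal,bount}. These works, like~\cite{kas}, optimize or evaluate a given instance. Guarantees that cover all instances are more common in pricing. For example, a static price earns at least $15/19$ of the optimal dynamic profit in the loss system of~\cite{besbes}, and related bounds hold for queues~\cite{bergquist}. Losses of order $K^{-2}$ are familiar from service with $K$ priority classes~\cite{wilson} and from polygonal approximation of convex functions~\cite{rote}, where the constants depend on the range of the data.

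Our question is of the type posed in~\cite{besbes}, and our model is that of~\cite{kas}. To our knowledge, the bounds below are new. Three of our tools are borrowed. We treat the ratio of cost to time by Dinkelbach's parametrization~\cite{dinkelbach}, as is also done in~\cite{pan}. We certify lower bounds by subsolutions of the Bellman equation. Our subsolution has the exponential shape known from randomized rent-or-buy problems~\cite{karlin}. The new step is to convert the statement that every single format is costly into one linear lower bound on all energies. This reduces an arbitrary menu to a free format and a perfect format.

\subsection{Paper Outline}
Section~\ref{sec:model} presents the model and the problem. Section~\ref{sec:main} states the bounds and constructs extremal menus. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:conc} concludes. The remaining proofs are in the appendices.

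\section{System Model}\label{sec:model}
\subsection{Networked System Description}
A source alternates between a stable and an unstable mode in slotted time. Following~\cite{kas}, we write $a=r_1$ and $d=1-r_0$. We assume throughout that
\begin{equation}\label{eq:ass}
0<d\le a\le 1,
\end{equation}
that is, $r_0<1$ and $r_0+r_1\ge1$. The sensor has a finite nonempty menu $\M$ of formats. Sending format $i$ takes one slot and energy $\lambda_i\ge0$. The packet is decoded with probability $\rho\in(0,1]$, and a decoded packet forces the next mode to be stable with probability $p_i\in(0,1]$. Idling is action $0$, with $p_0=\lambda_0=0$. It is always available and does not count as a format. The model of~\cite{kas} is the case $|\M|=2$. We set
\[
b_i=1-\rho p_i,\qquad z_i=1-ab_i .
\]

\subsection{Semantic Metric Evolution}
Let $s(t)$ denote AoSI, with $s(0)=0$, and let $\delta(t)$ denote the action. Under action $i$, AoSI grows by one with probability
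\[
Q(s,i)=\begin{cases} db_i, & s=0,\\ ab_i=1-z_i, & s\ge1,\end{cases}
\]
and otherwise becomes $0$. Suppose that one action with $b_i=b$ is used in every slot. An unstable period then has mean length $u=1/(1-ab)$ and mean total AoSI $u^2$, so the average AoSI is
\begin{equation}\label{eq:A}
A(b)=\frac{dbu^2}{1+dbu}=\frac{db}{(1-ab)(1-ab+db)} .
\end{equation}
We set $A(1)=\infty$ if $a=1$.

\subsection{Problem Statement}
The stage cost is $C(t)=s(t)+\lambda_{\delta(t)}$. For a nonempty $\Sm\subseteq\M$, let
\[
J(\Sm)=\inf_{\pi}\ \liminf_{T\to\infty}\frac1T\,\E^\pi\sum_{t=0}^{T-1}C(t),
\]
where $\pi$ ranges over all causal, possibly randomized, policies with actions in $\Sm\cup\{0\}$. We write
\[
J=J(\M),\qquad J_K=\min_{1\le|\Sm|\le K}J(\Sm).
\]
A policy is \emph{reactive} if it idles whenever $s=0$. The same costs for reactive policies are denoted by $\tilde J(\Sm)$, $\tilde J$, and $\tilde J_K$. Our goal is to bound $J_K/J$. We denote by $\Gamma_K$ its supremum over all sources satisfying \eqref{eq:ass}, all channels, and all menus with $J>0$.

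\section{Main Result}\label{sec:main}
We first reduce the problem to a single unstable period and state the bounds. We then construct menus that approach them.

\subsection{Reformulation over Unstable Periods and Lower Bounds}
Let $\delta_s\in\Sm\cup\{0\}$ be the action used at age $s\ge1$. An unstable period reaches age $s$ with probability $P_s=\prod_{j=1}^{s-1}(1-z_{\delta_j})$. For real $\theta$, define
\begin{align}
W_\Sm(\theta)&=\inf\sum_{s\ge1}P_s\,(s+\lambda_{\delta_s}-\theta),\label{eq:W}\\
H_\Sm(\theta)&=\min_{i\in\Sm\cup\{0\}}\{\lambda_i+db_iW_\Sm(\theta)\}-\theta ,\nonumber
\end{align}
where the infimum is over action sequences with $\sum_s sP_s<\infty$. We omit the subscript when $\Sm=\M$. The first lemma collects standard dynamic programming facts.

\begin{lemma}\label{lem:dp}
The function $W_\Sm$ is finite and concave. The function $W_\Sm(\theta)+\theta$ is nonincreasing, and is at least $1$ for $\theta\le1$. The numbers $V_s=W_\Sm(\theta-s+1)$, $s\ge1$, satisfy
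\begin{equation}\label{eq:bell}
V_s=s-\theta+\min_{i\in\Sm\cup\{0\}}\{\lambda_i+(1-z_i)V_{s+1}\}.
\end{equation}
The functions $H_\Sm(\theta)$ and $dW_\Sm(\theta)-\theta$ are strictly decreasing, and their zeros are $J(\Sm)$ and $\tilde J(\Sm)$, respectively.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dp}.
\end{IEEEproof}

Let $\beta=0.39823\ldots$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:beta}
1+\ln\beta=\beta^2/2,
\end{equation}
and put $c=1-\beta$. Thus $c>0.6$ and $1/c=1.6617\ldots$. The next lemma passes from individual formats to the whole menu. We write $x^+=\max\{x,0\}$.

\begin{lemma}\label{lem:key}
Let $\Theta\ge0$ and $L>0$, and suppose that $W_{\{i\}}(\Theta)\ge L$ for every $i\in\M$. Then
\begin{equation}\label{eq:key1}
W(c\Theta)\ge cL .
\end{equation}
If moreover $\Theta\le1$, then
\begin{equation}\label{eq:key2}
W(\Theta)+\Theta\ge1+(1-e^{-1})(L+\Theta-1)^+ .
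\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

\begin{theorem}\label{th:gold}
Under \eqref{eq:ass}, every channel and every menu satisfy $J\ge J_1/\gamma(r_1)$, with $\gamma$ given by \eqref{eq:gamma}. For each $r_1\in(0,1]$, the supremum of $J_1/J$ over $r_0$, $\rho$, and $\M$ equals $\gamma(r_1)$, and two formats suffice to approach it. In particular, $\Gamma_1=(3+\sqrt5)/2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gold}.
\end{IEEEproof}

The extremal menus for Theorem~\ref{th:gold} rely on prevention. The constant changes when prevention is forbidden, or when a weak channel makes it ineffective.

\begin{theorem}\label{th:react}
Under \eqref{eq:ass}, every channel and every menu satisfy
\[
\tilde J\ge c\,\tilde J_1,\qquad J\ge c\,(1-\rho)J_1 .
\]
For each fixed $\rho$, the supremum of $\tilde J_1/\tilde J$ over sources and menus equals $1/c$. The supremum of $J_1/J$ is at least $1/c$, and hence tends to $1/c$ as $\rho\to0$.
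\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:react}.
\end{IEEEproof}

Although two formats realize the largest gain, further formats can still help on other instances. The last theorem bounds their contribution.

\begin{theorem}\label{th:K}
We have $81/65\le\Gamma_2\le1/c$. For every $K\ge3$,
\[
1+\frac{1}{600(K+1)^2}\le\Gamma_K\le1+\frac{6}{\lfloor K/3\rfloor^2}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:K}.
\end{IEEEproof}

\subsection{Computation of Extremal Menus}
We list formats as pairs $(p_i,\lambda_i)$. We write $\gamma=\gamma(a)$ and $\varphi=\sqrt\gamma$, so that $\varphi^2=\varphi+a$.

\begin{proposition}\label{prop:ex}
The following three statements hold.
\begin{itemize}
\item[(i)] Let $\rho=1$, with formats $(1-1/\gamma,0)$ and $(1,d)$. Then
\begin{equation}\label{eq:ex}
\frac{J_1}{J}\ge\frac{\gamma+d}{(1+d)(1+d/\varphi)} .
\end{equation}
\item[(ii)] Fix $\rho$. For large $m$, let $a=1$, $d=\beta/(cm)$, and $\Lambda=m^2(c+\beta^2/2)$, with formats $(1/(\rho m),0)$ and $(1,\rho\Lambda)$. As $m\to\infty$,
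\[
J_1\ge(1-o(1))\beta m,\qquad \tilde J\le(c+o(1))\beta m .
\]
\item[(iii)] Let $a=\rho=1$, with formats $(1/5,0)$, $(1/3,10d)$, and $(1,8)$. Then $J_2/J\ge81/65-o(1)$ as $d\to0$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
At $\theta=J(\Sm)$ we have $V_s\ge V_1\ge\theta/d\ge0$. Hence, if $\Sm$ consists of one free format, it is optimal to send it in every slot, and \eqref{eq:A} gives the cost.

(i) Since $1-a/\gamma=1/\varphi$, we have $J(\{1\})=A(1/\gamma)=d/(1+d/\varphi)$. For format~2 and $\theta=d$, Lemma~\ref{lem:dp} gives $V_2\ge1$. Thus $V_1=1-d+\min\{d,aV_2\}=1$, so $H_{\{2\}}(d)=0$ and $J(\{2\})=d$. Sending format~1 at age $0$ and format~2 otherwise costs $d(1+d)/(\gamma+d)$. This gives \eqref{eq:ex}.

(ii) Put $\Theta=\beta m$. By \eqref{eq:A}, $J(\{1\})=(1-o(1))\Theta$. Both idling and format~2 satisfy $\lambda_i=\Lambda z_i$. Since $\sum_sP_sz_{\delta_s}=1$, any sequence of these actions spends mean energy $\Lambda$ per unstable period. Also $\sum_{s=1}^n(s-\Theta)\ge-\Theta^2/2$ for all $n$. Therefore
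\[
W_{\{2\}}(\Theta)\ge\Lambda-\Theta^2/2=\Theta/d .
\]
For large $m$ we also have $\lambda_2\ge\Theta$, so $J(\{2\})\ge\Theta$.

Now let $\nu=\ln(1/\beta)=1-\beta^2/2$. Idle at age $0$, send format~1 at ages $1,\dots,\lfloor\nu m\rfloor$, and send format~2 afterwards. An unstable period reaches the last phase with probability $\beta+o(1)$, and this phase lasts $1/\rho$ slots on average. The mean cost of the period, divided by $m^2$, tends to
\[
\int_0^\nu te^{-t}\,\mathrm{d}t+\beta\Big(c+\frac{\beta^2}{2}\Big)=c(1-\beta^2).
\]
The mean total length of a stable and an unstable period, divided by $m$, tends to $c/\beta+c=(1-\beta^2)/\beta$. The ratio of these limits is $c\beta$.

(iii) Send format~1 at age $0$, format~2 at ages $1$ and $2$, and format~3 at age $3$. An unstable period costs $1+2\cdot\frac23+11\cdot\frac49+O(d)=\frac{65}{9}+O(d)$. Hence $J\le(\frac{52}{9}+o(1))d$.

To bound $W_\Sm(0)$ from below, make format~2 free. It is then optimal to use the best free format, say with $b_i=b$, until format~3 is sent. Postponing format~3 from age $n$ to $n+1$ changes the cost by $b^{n-1}(b(n+9)-8)$. A best age is therefore $1$ for $b=4/5$ and $3$ for $b=2/3$. For $\Sm=\{1,2\},\{1,3\},\{2,3\}$, this gives $W_\Sm(0)\ge9,\,9,\,\frac{65}{9}$, respectively. For small $d$ and $0\le\theta\le8d$, we have $W_\Sm(\theta)\ge(1-\theta)W_\Sm(0)$ and $\lambda_2,\lambda_3\ge\theta$. By Lemma~\ref{lem:dp}, the three values of $J(\Sm)/d$ are at least $\frac{36}{5},\frac{36}{5},\frac{65}{9}$, up to $o(1)$. Finally, $\frac{36}{5}\big/\frac{52}{9}=\frac{81}{65}$.
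\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the closed forms \eqref{eq:gamma} and \eqref{eq:ex}. The possible saving grows with $r_1$. When instability is more persistent, the cheap format must be more reliable to match the rich one on its own, and it is then also better at prevention. At $r_0=0.99$, the menu of Proposition~\ref{prop:ex}(i) is within $1.3\%$ of the limit in every row. Its policy is that of~\cite{kas} with thresholds $(n_1,n_2)=(0,1)$.

\begin{table}[h]
\caption{Gain over the best single format}\label{tab}
\centering
\begin{tabular}{cccc}
\toprule
$r_1$ & Limit $\gamma(r_1)$ & Saving $1-1/\gamma$ & \eqref{eq:ex} at $r_0=0.99$\\
\midrule
0.25 & 1.457 & 31.4\% & 1.441\\
0.50 & 1.866 & 46.4\% & 1.844\\
0.75 & 2.250 & 55.6\% & 2.223\\
0.90 & 2.472 & 59.6\% & 2.442\\
1.00 & 2.618 & 61.8\% & 2.586\\
\bottomrule
\end{tabular}
\end{table}

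The experiments of~\cite{kas} use $r_1=0.9$ and $\rho=0.1$. There Theorem~\ref{th:react} is the stronger bound, and gives $J_1/J<1.85$ for every menu.

\section{Conclusion}\label{sec:conc}
For the AoSI model with $r_0+r_1\ge1$, we found the exact worst-case gain of a menu over its best format, both with and without prevention. In both cases, two formats approach the limit. We also showed that the worst-case loss from keeping $K$ formats has order $K^{-2}$. The constants in that estimate are far apart, and the exact value of $\Gamma_K$ remains open for every $K\ge2$.

\appendices
\section{Proof of Lemma~\ref{lem:dp}}\label{app:dp}
Sending one format forever makes \eqref{eq:W} finite. Only the terms with $s<\theta$ can be negative, and each of these is at least $-\theta$. Hence $W_\Sm$ is finite. It is an infimum of affine functions with slopes $-\sum_sP_s\le-1$, which gives concavity and monotonicity. For $\theta\le1$, all terms are nonnegative and the first is at least $1-\theta$. Separating the first action gives \eqref{eq:bell}.

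It follows that $H_\Sm$ is continuous and strictly decreasing, with $H_\Sm(0)\ge0$ and limit $-\infty$. Let $\theta\ge0$ be its zero. The idle action shows that $dV_1\ge\theta$. Put $V_0=0$ and define the \emph{regret}
\[
\Delta(s,i)=s+\lambda_i+Q(s,i)V_{s+1}-V_s-\theta .
\]
Since $V_s$ is increasing and concave for $s\ge1$, we have
\begin{equation}\label{eq:ver}
\min_i\Delta(s,i)=0,\qquad 0\le V_s=O(1+s)\qquad(s\ge0).
\end{equation}
We show that \eqref{eq:ver} implies $J(\Sm)=\theta$. For any policy, telescoping gives
\[
\E\sum_{t<T}C(t)=T\theta+\E\sum_{t<T}\Delta(s(t),\delta(t))-\E V_{s(T)} .
\]
A stationary policy with zero regret thus costs at most $\theta$. Conversely, $s(T)(s(T)-1)/2\le\sum_{t<T}C(t)$ on every path. Along any sequence of horizons with bounded average cost, we therefore have $\E V_{s(T)}=O(\sqrt T)$. So no policy costs less than $\theta$. The reactive case is identical, with only $i=0$ allowed at $s=0$.

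For later use, consider a stationary policy $(\delta_s)_{s\ge0}$ with $\sum_s sP_s<\infty$, and let $h=db_{\delta_0}$. Telescoping between two visits to age $0$ shows that its cost is
\begin{equation}\label{eq:reg}
\theta+\frac{\Delta(0,\delta_0)+h\sum_{s\ge1}P_s\Delta(s,\delta_s)}{1+h\sum_{s\ge1}P_s}.
\end{equation}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Let $m>\Theta$ be the positive root of $m^2-\Theta m=L$.

\emph{Step 1: a linear bound on the energies.} We claim that, for both $\Lambda=L+m$ and $\Lambda=L+\Theta^2/2$,
\begin{equation}\label{eq:price}
\lambda_i\ge\Lambda\,(z_i-1/m)\qquad\text{for all } i\in\M\cup\{0\}.
\end{equation}
We may assume $z_i>1/m$. With $u=1/z_i\in[1,m)$, the claim reads $u\lambda_i\ge(m-u)\Lambda/m$.

Let $0\le k\le\Theta$ be an integer. Idling for $k$ slots and then using action $i$ forever involves at most one format. By hypothesis,
\[
\sum_{j=1}^ka^{j-1}(j-\Theta)+a^ku\,(k+u+\lambda_i-\Theta)\ge L .
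\]
Move the sum, whose terms are nonpositive, to the right, and divide by $a^k$. Since $a\le1$, we obtain $u(k+u+\lambda_i-\Theta)\ge L+\sum_{j\le k}(\Theta-j)$. Equivalently,
\begin{equation}\label{eq:pk}
u\lambda_i\ge(m-u)\Big(\frac Lm+u\Big)+\sum_{j=1}^k(\Theta-u-j).
\end{equation}
Taking $k=0$ proves the claim for $\Lambda=L+m$, because $u\ge1$. It also proves the claim for $\Lambda=L+\Theta^2/2$ when $u\ge\Theta/2$, because $\Theta/2\ge\Theta^2/(2m)$. When $u<\Theta/2$, put $y=\Theta-u$ and $k=\lfloor y\rfloor$. The sum in \eqref{eq:pk} is then at least $y(y-1)/2$, and
\begin{align*}
\frac{y(y-1)}2&\ge\frac{y(y-u)}2=\frac{\Theta^2}2+u^2-\frac{3\Theta u}2\\
&\ge(m-u)\Big(\frac{\Theta^2}{2m}-u\Big).
\end{align*}
The last step uses $m+\Theta^2/(2m)\ge3\Theta/2$, which holds for $m\ge\Theta$. Substituting in \eqref{eq:pk} proves \eqref{eq:price}.

Combining \eqref{eq:price} with $\lambda_i\ge0$, we get, for every action,
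\begin{equation}\label{eq:step}
\lambda_i+(1-z_i)v\ge(1-1/m)v\qquad(0\le v\le\Lambda).
\end{equation}

\emph{Step 2: a subsolution.} Let $\theta$ be real with $n=\theta+\Lambda/m\ge0$. Define
\[
w(t)=\begin{cases}m(t+m-\theta)-m^2e^{(t-n)/m},&t\le n,\\ \Lambda,&t\ge n.\end{cases}
\]
The two pieces have the same value and zero derivative at $n$, so $w$ is concave and nondecreasing. Also $w(t)/m\le t-\theta+w'(t)$, with equality for $t\le n$. Suppose that $w(0)\ge0$. For $s\ge1$ and any action $i$, concavity and \eqref{eq:step} give
\begin{align*}
w(s-1)&\le w(s)-w'(s)\le s-\theta+(1-1/m)w(s)\\
&\le s-\theta+\lambda_i+(1-z_i)w(s).
\end{align*}
Take $i=\delta_s$, multiply by $P_s$, and sum over $s$. Since $w$ is bounded on $[0,\infty)$ and $P_s\to0$, we obtain
\begin{equation}\label{eq:sub}
W(\theta)\ge w(0)=m(m-\theta)-m^2e^{-n/m},
\end{equation}
whenever the right side is nonnegative.

\emph{Step 3: choice of parameters.} Take $\Lambda=L+\Theta^2/2$ and $\theta=c\Theta$, and put $x=\Theta/m$. Then $L=m^2(1-x)$ and
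\[
n/m=1-\beta x+x^2/2\ge1-\beta^2/2=\ln(1/\beta).
\]
Hence $w(0)\ge m^2(1-cx-\beta)=cL$, and \eqref{eq:sub} gives \eqref{eq:key1}.

If $\Theta\le1$, take $\theta=\Theta-1$ and $\Lambda=L+m=m(m-\theta)\ge m^2$. Then $n=m$, and \eqref{eq:sub} gives $W(\Theta-1)\ge v$, where $v=(1-e^{-1})\Lambda$. By \eqref{eq:bell} and \eqref{eq:step},
\[
W(\Theta)+\Theta\ge1+(1-1/m)v=1+(1-e^{-1})(L+\Theta-1).
\]
Together with $W(\Theta)+\Theta\ge1$, this proves \eqref{eq:key2}.

\section{Proof of Theorem~\ref{th:gold}}\label{app:gold}
Sharpness follows from \eqref{eq:ex} as $d\to0$. For the bound, we may assume $J_1>0$. Put
\[
\Theta=J_1,\quad L=\Theta/d,\quad \ell=L+\Theta,\quad \theta=\Theta/\gamma .
\]
By Lemma~\ref{lem:dp}, we must show that $H(\theta)\ge0$. For each format, $H_{\{i\}}(\Theta)\ge0$, and the idle term gives $W_{\{i\}}(\Theta)\ge L$. So Lemma~\ref{lem:key} applies.

\emph{Step 1: the price of prevention.} Using one action in every slot costs at least $\Theta$. Thus $\lambda_i+A(b_i)\ge\Theta$ for every action, and in particular $A(1)\ge\Theta$. Choose $b_*\in(0,1]$ with $A(b_*)=\Theta$. Since $d\le a$, the ratio $A(b)/b$ is nondecreasing by \eqref{eq:A}. Therefore
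\[
\lambda_i\ge\Theta\,(1-b_i/b_*)^+ .
\]
It now suffices to prove $db_*W(\theta)\ge\theta$, because then every action satisfies
\[
\lambda_i+db_iW(\theta)\ge\theta(1-b_i/b_*)^++\theta b_i/b_*\ge\theta .
\]
Let $u=1/(1-ab_*)$, so that $ab_*u=u-1$. The equation $A(b_*)=\Theta$ becomes $b_*u(u-\Theta)=L$. Hence $u>\Theta$ and
\begin{equation}\label{eq:u}
(u-1)(u-\Theta)=aL .
\end{equation}
With $Y=u^2-\Theta(u-1)=aL+u$, the inequality $db_*W(\theta)\ge\theta$ is equivalent to
\begin{equation}\label{eq:goal}
\gamma\,(W(\theta)+\theta)\ge Y .
\end{equation}

\emph{Step 2: the case $\Theta\le1$.} Since $0<Y\le u^2$,
\[
\sqrt Y\ge Y/u=u-ab_*\Theta\ge u-a\Theta .
\]
Thus $Y-\sqrt Y\le a\ell$. Using $\sqrt Y\le(Y+\varphi^2)/(2\varphi)$ and $a=\varphi(\varphi-1)$, we find
\[
Y\le\gamma\,\big(1+\kappa(\ell-1)\big),\qquad \kappa=1-\frac1{2\varphi-1}.
\]
As $1\le2\varphi-1\le\sqrt5<e$, we have $0\le\kappa\le1-e^{-1}$. By Lemma~\ref{lem:dp} and \eqref{eq:key2},
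\[
W(\theta)+\theta\ge W(\Theta)+\Theta\ge1+\kappa(\ell-1),
\]
which gives \eqref{eq:goal}.

\emph{Step 3: the case $\Theta>1$.} Here $a>1/2$, since $1<A(1)\le a/(1-a)$ when $a<1$. As a function of $a$, $\varphi$ is concave, equals $1$ at $0$, and exceeds $1.6$ at $1$. So $\gamma=\varphi+a\ge1+1.6a$, and hence $c\gamma>1$. Thus $\theta\le c\Theta$, and \eqref{eq:key1} gives
\[
W(\theta)+\theta\ge W(c\Theta)+c\Theta\ge c\ell .
\]
On the other hand, \eqref{eq:u} gives $u-\Theta\le\sqrt{aL}\le(aL+\Theta)/2$. Using $d\le a$, we get
\[
Y\le\frac32(aL+\Theta)=\frac{3(a+d)}{2(1+d)}\,\ell\le\frac{3a}{1+a}\,\ell .
\]
Finally, $(1+1.6a)(1+a)-5a=1.6(a-0.75)^2+0.1>0$. Hence $c\gamma\ge0.6(1+1.6a)\ge3a/(1+a)$, which gives \eqref{eq:goal}.

\section{Proof of Theorem~\ref{th:react}}\label{app:react}
Put $\Theta=\tilde J_1$, which is positive. Lemma~\ref{lem:dp} gives $W_{\{i\}}(\Theta)\ge\Theta/d$ for all formats. By \eqref{eq:key1}, $dW(c\Theta)\ge c\Theta$, so $\tilde J\ge c\tilde J_1$.

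Next put $\theta=(1-\rho)\tilde J$. Since $b_i\ge1-\rho$ and $dW(\theta)\ge dW(\tilde J)=\tilde J$, we have $H(\theta)\ge0$. Hence $J\ge(1-\rho)\tilde J\ge c(1-\rho)J_1$.

Since $\tilde J_1\ge J_1$ and $J\le\tilde J$, Proposition~\ref{prop:ex}(ii) shows that both suprema are at least $1/c$.

\section{Proof of Theorem~\ref{th:K}}\label{app:K}
In the first two parts, we let $\theta=J$, take $V_s$ and $\Delta$ for the full menu, and let $i_s$ be an action with $\Delta(s,i_s)=0$.

\emph{Two formats.} The lower bound is Proposition~\ref{prop:ex}(iii). For the upper bound, put $\Theta=\theta/c$, and let $i$ attain $L=\min_{i\in\M}W_{\{i\}}(\Theta)$. Then $L\le W(\theta)/c$, by \eqref{eq:key1} if $L>0$ and by $W(\theta)\ge0$ otherwise. For $\Sm=\{i_0,i\}\setminus\{0\}$,
\[
\lambda_{i_0}+db_{i_0}W_\Sm(\Theta)\le\big(\lambda_{i_0}+db_{i_0}W(\theta)\big)/c=\Theta .
\]
Thus $H_\Sm(\Theta)\le0$ and $J_2\le J/c$.

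\emph{Upper bound for $K$ formats.} Let $k=\lfloor K/3\rfloor$. For $s\ge1$, put $\zeta_s=z_{i_s}$ and $D_s=V_{s+1}-V_s$, and let $B=D_1$. By Lemma~\ref{lem:dp}, $D_s$ is nonincreasing and at least $1$. By \eqref{eq:bell}, the action $i_s$ attains
\begin{equation}\label{eq:G}
G_s:=\max_i\{z_iV_{s+1}-\lambda_i\}=s-\theta+D_s .
\end{equation}
Comparing the maximizers at $s$ and $s+1$ gives
\begin{equation}\label{eq:D}
\zeta_sD_{s+1}\le 1+D_{s+1}-D_s\le\zeta_{s+1}D_{s+1},
\end{equation}
where the middle term is $G_{s+1}-G_s$. Hence $\zeta_s$ is nondecreasing, and
\begin{equation}\label{eq:D2}
D_s\le1+(1-\zeta_s)D_{s+1},\qquad \zeta_sD_s\le1 .
\end{equation}
Since $\Delta(s,i)=G_s-z_iV_{s+1}+\lambda_i$, summing \eqref{eq:D} shows that
\begin{equation}\label{eq:Del}
\Delta(s,i_f)\le\sum_{t=f+1}^s(\zeta_t-\zeta_f)D_t\qquad(s\ge f\ge1).
\end{equation}
Also $1-\theta+B=G_1\le\zeta_1V_2\le(V_1+B)/B$, so
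\begin{equation}\label{eq:B}
B^2\le V_1+\theta B .
\end{equation}

We keep $i_0$ at age $0$ and divide the positive ages into at most $3k-1$ intervals. On an interval that starts at $f$, we use the action $i_f$.

Call an age \emph{slow} if $\zeta_s<1/(2B)$. The slow ages form an initial segment. Between consecutive slow ages, $D_s$ drops by more than $1/2$, by \eqref{eq:D}. So there are fewer than $2B$ of them. Divide them into at most $k$ intervals of length at most $N=\lceil2B/k\rceil$. By \eqref{eq:Del}, the regrets on an interval $[f,g]$ sum to at most $(\zeta_g-\zeta_f)B(N-1)^2$. All slow ages together contribute at most $(N-1)^2/2\le2B^2/k^2$.

For the other ages, let $\epsilon_j=4/(j+1)^2$. We claim that if $\zeta_f>0$, the ages from $f$ onwards can be divided into $j$ intervals so that the expected total regret, starting from age $f$, is at most $\epsilon_j/\zeta_f^2$. Put $y=1-\zeta_f$. By \eqref{eq:D2} and \eqref{eq:Del},
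\[
\Delta(s,i_f)\le(s-f)(1-\zeta_f/\zeta_s).
\]
For $j=1$, the claim follows from $\sum_{l\ge0}ly^l\le1/\zeta_f^2$. To pass from $j$ to $j+1$, let $n\ge1$ be the least integer with $y^n\le\epsilon_{j+1}/\epsilon_j$. Use $i_f$ for $n$ ages, and apply the induction hypothesis at $f+n$. Expanding the square shows that $\sum_{l=0}^{n-1}ly^l\le(\sum_{l=0}^{n-2}y^l)^2$. Therefore
\[
\zeta_f^2\sum_{l=0}^{n-1}ly^l\le(1-y^{n-1})^2\le\Big(1-\frac{\epsilon_{j+1}}{\epsilon_j}\Big)^2\le\epsilon_{j+1}.
\]
With $\eta=\zeta_f/\zeta_{f+n}\le1$, the expected regret times $\zeta_f^2$ is at most
\[
(1-\eta)\epsilon_{j+1}+y^n\epsilon_j\eta^2\le(1-\eta+\eta^2)\epsilon_{j+1}\le\epsilon_{j+1}.
\]
This proves the claim. We apply it with $j=2k-1$ at the first age that is not slow, which contributes at most $4B^2/k^2$.

The resulting policy uses at most $3k$ formats and has $\sum_sP_s\Delta(s,\delta_s)\le6B^2/k^2$. It satisfies $z_{\delta_s}\le\zeta_s$, so iterating \eqref{eq:D2} gives $B\le\sum_sP_s$. With $h=db_{i_0}$, we have $hV_1\le\theta$. Then \eqref{eq:B} gives $hB^2\le\theta(1+h\sum_sP_s)$. By \eqref{eq:reg}, the cost is at most $\theta(1+6/k^2)$.

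\emph{Lower bound for $K$ formats.} Let $a=d=\rho=1$, and let $N\ge2$ be an integer. We choose the value function first and the energies afterwards. Set $D_s=N$ for $s\ge N$, and
\[
D_s=1+\Big(1-\frac{\min\{s+1,N\}}{N^2}\Big)D_{s+1}\qquad(0\le s<N).
\]
This recursion also holds for $s\ge N$, and $N\le D_s\le2N$ for all $s$. Let $V_s=\sum_{t=0}^{s-1}D_t$, and take the formats
\[
p_i=z_i=\frac i{N^2},\qquad \lambda_i=\frac1{N^2}\sum_{j=1}^iV_j\qquad(1\le i\le N).
\]
The quantity $z_iV_{s+1}-\lambda_i=N^{-2}\sum_{j=1}^i(V_{s+1}-V_j)$ is largest at $i=\min\{s,N\}$. Its maximum $G_s$ satisfies $G_0=0$ and
\[
G_{s+1}-G_s=\frac{\min\{s+1,N\}}{N^2}D_{s+1}=1+D_{s+1}-D_s .
\]
So \eqref{eq:G} holds for all $s\ge0$ with $\theta=D_0$. This gives \eqref{eq:ver}, and hence $J=D_0\le2N$. Since $D_t\ge N$, for $0\le s<N$ and every action $i$ we have
\[
\Delta(s,i)\ge\frac{(s-i)(s-i+1)}{2N}=\frac{(s-i+\frac12)^2-\frac14}{2N}.
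\]

Take a stationary policy that attains $J_K$, as in Appendix~\ref{app:dp}. It uses at most $K+1$ actions. The squared distances of $n$ distinct integers from any point sum to at least $(n^3-n)/12$. Grouping ages by action and using the convexity of $n^3$, we obtain
\[
\sum_{s=0}^{N-1}\Delta(s,\delta_s)\ge\frac{N^2}{24(K+1)^2}-\frac16 .
\]
Between two visits to age $0$, each of these ages is reached with probability at least $(1-1/N)^{N-1}\ge1/e$. If $\tau$ is the return time to age $0$, Jensen's inequality gives $J_K\ge\E[\tau(\tau-1)]/(2\E\tau)\ge(\E\tau-1)/2$. The denominator in \eqref{eq:reg} is $\E\tau$, so
\[
(J_K-J)(2J_K+1)\ge\frac{N^2}{24e(K+1)^2}-\frac1{6e}.
\]
We use $J_K\le\Gamma_KJ$ and $J\le2N$, and let $N\to\infty$. This gives
\[
\Gamma_K(\Gamma_K-1)\ge\frac1{192e(K+1)^2}.
\]
Since $192e<522$, it follows that $\Gamma_K-1\ge1/(600(K+1)^2)$.
\end{document}
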